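\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\At}{{\bf (A.3)}}
\newcommand{\Aq}{{\bf (A.4)}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\proof}{\noindent{\bf Proof: }}

\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Estimation of the Weibull tail-coefficient from records:
exact minimax accuracy and comparison with the whole sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Weibull tail-coefficient $\theta$ can be estimated from upper order
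statistics or from records. We determine what each kind of data loses against
the whole sample of $n$ independent observations. The model consists of the
continuous distributions whose second order term, in differential form, is
bounded by a nonincreasing, regularly varying function $B$ tending to zero.
Accuracy is measured by the shortest fixed-length confidence interval for
$\log\theta$ whose two error probabilities are controlled over the model.
We find its exact asymptotic length, and the optimal weights, for the
$k$-records with and without their dates, for every $k$.
To first order, the whole sample is matched by the $k$ upper order statistics
if and only if $kB^2(\log n)\to\infty$, by the undated $k$-records if and only
if $k(\log n)B^2(\log n)\to\infty$, and by the dated $k$-records if and only if
$k(\log n)^3B^2(\log n)\to\infty$. The same conditions govern the quantiles of
order $1-n^{-\tau}$, $\tau>1$. Thus the ordinary records with their dates, about
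$\log n$ observations, lose nothing in this minimax sense when the index of $B$
exceeds $-3/2$. One estimator built on them is asymptotically minimax among
record-based estimators for all $B$ of index other than $-3/2$.\\

\noindent{\bf Keywords}: Weibull tail-coefficient, record values, record times,
order statistics, minimax estimation, extreme quantiles.
\end{abstract}

\section{Introduction}
\label{intro}

Let $X_1,X_2,\dots$ be independent random variables with a common continuous
distribution function $F$, and let $H=-\log(1-F)$. The distribution has a Weibull
tail with coefficient $\theta>0$ when the generalized inverse of $H$ satisfies
\begin{equation}
\label{weib}
\invH(t)=t^\theta\ell(t)
\end{equation}
for some slowly varying $\ell$. The Gaussian, gamma and logistic laws are of this
kind. Throughout, $X_{1,n}\leq\dots\leq X_{n,n}$ are the order statistics of the
first $n$ observations and
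$$
T=\log n .
$$

Gardes and Girard~\cite{GG08} distinguish two approaches to the estimation
of~$\theta$. The first one, due to Berred~\cite{Berred}, relies on the record values.
The second one relies on the $k$ upper order statistics and has received most of
the attention, see~\cite{BTV,Girard,GG06,DGGG}. The central limit theorem
of~\cite{GG08} covers smooth linear combinations of their log-spacings when
$k=o(T^2)$. A sample contains only about $T$ records, so the first approach looks
wasteful. Our aim is to find out when it is, and by how much.

Both approaches fit in one scheme. Let $k=k_n\in\{1,\dots,n\}$. We call $X_i$ a
{\em $k$-record}, and $i$ its {\em date}, if fewer than $k$ of
$X_1,\dots,X_{i-1}$ exceed it. The ordinary records correspond to $k=1$.
The size $n$ being known, we consider three increasingly informative summaries of
$X_1,\dots,X_n$:
\begin{description}
\item[$\cD_0$:] the $k$ upper order statistics,
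\item[$\cD_1$:] the values of the $k$-records, in their order of arrival,
\item[$\cD_3$:] the values of the $k$-records together with their dates.
\end{description}
The subscripts are chosen so that the stochastic error attached to $\cD_\nu$ is
of order
$$
\sigma_\nu=(kT^\nu)^{-1/2},\qquad \nu\in\{0,1,3\}.
$$
Our main result, Theorem~\ref{minimax}, is the exact first order minimax accuracy
for each summary when the second order term of the tail is bounded by a regularly
varying envelope $B$. It includes the critical case where bias and noise are of the
same order, and its lower bound applies to all estimators. It implies that
$\cD_\nu$ matches the whole sample, constant included, exactly when
$\sigma_\nu=o(B(T))$. Take for instance $B(t)=C\log(t)/t$, which accommodates the
centred Gaussian and the gamma distributions. Then one needs
$k\gg(T/\log T)^2$ upper order statistics, whereas the ordinary records
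suffice if they are dated, and do not if they are undated.

The bounds for records are reached within the following family. Let
$R_1<R_2<\cdots$ be the successive values taken by $X_{i-k+1,i}$, $i\geq k$, and let
$\Delta_j$ be the number of indices $i$ for which $X_{i-k+1,i}=R_j$. The $R_j$ that
have appeared by time $n$ are the $k$-record values other than the $k-1$ largest.
The lifetime $\Delta_j$ is the gap between the dates of the $(k+j-1)$th and
$(k+j)$th $k$-records. With $m=\lfloor kT\rfloor$, a score function $W$ and
plotting positions $x=(x_j)$, put
\begin{equation}
\label{family}
\hat\theta_n(W,x)=\frac{\sum_j K_j(\log R_{j+1}-\log R_j)}{\sum_j K_j(x_{j+1}-x_j)},
\qquad K_j=\frac jm\,W\Big(\frac jm\Big).
\end{equation}
Here $x_j$ estimates $\log H(R_j)$ and takes over the role that $\log\log(n/i)$ has
in~\cite{GG08}. The dates help because $\log\Delta_j$ measures $H(R_j)$, which is
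of order $T$, with an error of order one. There are about $kT$ such measurements,
whence~$\sigma_3$.

The value of record times is known in other models. Feuerverger and
Hall~\cite{FH} showed that they speed up the estimation of a Pareto-type index.
Likelihood inference from dated records in the parametric Weibull family is
studied in~\cite{HP}, and Fisher information in~\cite{HN}. For Pareto-type tails
and for parametric families, however, records give logarithmic rates where the
whole sample typically gives polynomial ones. Concerning the Weibull
tail-coefficient, Beirlant, Bouquiaux and Werker~\cite{BBW} obtained a local
efficiency bound, and Mercadier and Soulier~\cite{MS} obtained minimax rates for
the whole sample. Our statements on $\cD_0$ and on the whole sample are close to
these results and serve as benchmarks. The contribution of this paper lies in the
statements on $\cD_1$ and $\cD_3$. The optimality criterion is
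Huber's~\cite{Huber}. The duality between optimal weights and hardest pairs of
distributions follows Donoho~\cite{Donoho}, whose theory was brought to
extreme-value statistics by Drees~\cite{Drees}.

Section~\ref{main} specifies the plotting positions and gives the limit law of the
estimators. Section~\ref{comp} contains the minimax theorem, followed by the
optimal weights, adaptation, extreme quantiles and a Zipf estimator for records.
All proofs are collected in Section~\ref{preuves}.

\section{Asymptotic normality}
\label{main}

Write $Q=\log\invH$ and fix $t_0>0$. The model is described by two assumptions.
\begin{description}
\item[(A.1)] $B:[t_0,\infty)\to(0,\infty)$ is nonincreasing, tends to $0$, and is
regularly varying with index $\rho\leq0$.
\item[(A.2)] $F$ is continuous, $\invH(t_0)>0$, $Q$ is locally absolutely continuous
on $[t_0,\infty)$ and, for some $\theta>0$ and almost all $t\geq t_0$,
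$$
tQ'(t)=\theta e^{b(t)}\quad\mbox{with}\quad |b(t)|\leq B(t).
$$
\end{description}
We denote by $\cF(B)$ the set of all $F$ satisfying \Ad. They
satisfy~(\ref{weib}). When $b$ is regularly varying, they also satisfy the second
order condition of~\cite{GG08}, with auxiliary function $\theta b$. Measuring the
second order term relatively to $\theta$ makes $\cF(B)$ invariant under changes
of scale and power in the tail, so that $\theta$ may range over all of
$(0,\infty)$. Since $tQ'(t)=H(x)/(xH'(x))$ at $x=\invH(t)$, each Weibull, centred
Gaussian, gamma, Benktander~II, logistic or Gumbel distribution belongs to
$\cF(B)$ with $B(t)=C\log(t)/t$, for $C$ and $t_0$ large enough.

For the estimators~(\ref{family}) we assume:
\begin{description}
\item[(A.3)] $W$ is nonnegative, twice continuously differentiable, compactly
supported in $(0,1)$, and has integral $1$.
\item[(A.4)] $k\leq T^p$ for some fixed $p$ and all large $n$.
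\end{description}
In particular $k$ may be constant. Let $\gamma$ be Euler's constant, and put
$Y_j=\log R_j$ and $V_j=\log\Delta_j+\gamma$. A bar denotes an average over $j$ with
weights proportional to $W(j/m)$. Three choices of plotting positions are used.
\begin{itemize}
\item The undated estimator $\hat\theta_n^{(1)}(W)$ is~(\ref{family}) with
$x_j=\log(j/k)$.
\item The linear dated estimator $\tilde\theta_n(W)$ is~(\ref{family}) with
$$
\tilde x_j=\log\Big(\frac1{2k+1}\sum_{|i-j|\leq k}V_i\Big).
$$
\item The one-step dated estimator $\hat\theta_n^{(3)}(W)$ is~(\ref{family}) with
$$
\hat x_j=\log\hat\Gamma_j+\frac{\Delta_je^{-\hat\Gamma_j}-1}{\hat\Gamma_j},
\qquad\mbox{where}\qquad
\log\hat\Gamma_j=\overline{\tilde x}+\frac{Y_j-\overline Y}{\tilde\theta_n(W)}.
$$
\end{itemize}
The last one applies a scoring step, for the law of the lifetimes, to the fitted
values of the second. An estimator is set to $1$ if it is undefined, is not positive,
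or needs data unavailable at time $n$. The bias and the variances are expressed through
$$
\mu(W)=\int_0^1W(u)u^\rho du,\qquad
s_1^2(W)=\int_0^1W^2(u)du,\qquad
s_3^2(W)=\int_0^1\Big(\frac{(uW(u))'}{u}\Big)^2du .
$$

\begin{Theo}
\label{normal}
Suppose \Au--\Aq~hold. Let $\nu=1$, or let $\nu=3$ and $B(T)=O(\sigma_3)$. Then,
uniformly in $F\in\cF(B)$,
$$
\log(\hat\theta_n^{(\nu)}(W)/\theta)=\beta_n+\sigma_\nu Z_n+o_P(\sigma_\nu),
\qquad |\beta_n|\leq B(T)(\mu(W)+o_P(1)),
$$
where the law of $Z_n$ is free of $F$ and $Z_n\tod\cN(0,s_\nu^2(W))$. With no
condition on $B(T)/\sigma_3$, we have
$\log(\tilde\theta_n(W)/\theta)=\beta_n+O_P(\sigma_3)$, uniformly in $F\in\cF(B)$.
If $b(t)/B(t)\to\lambda$ and $B(T)/\sigma_\nu\to c<\infty$, then
$$
(k\log^\nu n)^{1/2}(\hat\theta_n^{(\nu)}(W)-\theta)\tod
\cN\big(\theta\lambda c\,\mu(W),\,\theta^2s_\nu^2(W)\big).
$$
\end{Theo}
In~\cite{GG08} the asymptotic bias is the same for all score functions, because all
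the order statistics in use have cumulative hazard $T(1+o_P(1))$. Records are spread
over $[0,T]$ on that scale, so here the choice of $W$ trades bias against variance.

\section{Comparison of records and upper order statistics}
\label{comp}

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard
Gaussian distribution function. The {\em radius} of a positive estimator
$\hat\theta$ is the smallest $\delta\geq 0$ such that
\begin{equation}
\label{radius}
P_F(\log(\hat\theta/\theta)>\delta)\leq\alpha\quad\mbox{and}\quad
P_F(\log(\hat\theta/\theta)<-\delta)\leq\alpha\quad\mbox{for all }F\in\cF(B).
\end{equation}
Then $[\hat\theta e^{-\delta},\hat\theta e^{\delta}]$ has level at least $1-2\alpha$
on the whole model. Let $\delta_n^{(\nu)}$ be the infimum of the radii of all
estimators based on $\cD_\nu$. Let $\delta_n^*$ be the same infimum over all
estimators based on $X_1,\dots,X_n$.

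\subsection{Exact minimax accuracy}

For $c\geq0$ define
$$
d_0(c)=c+z,\qquad d_\nu(c)=\inf_W\{c\,\mu(W)+z\,s_\nu(W)\},\quad\nu\in\{1,3\},
$$
the infimum being over the functions satisfying \At.

\begin{Theo}
\label{minimax}
Suppose \Au~holds. Then $\delta_n^*\sim B(T)$. Moreover, for every sequence
$1\leq k_n\leq n$ if $\nu\in\{1,3\}$, and for every such sequence tending to
infinity if $\nu=0$,
$$
\delta_n^{(\nu)}\sim\sigma_\nu\,d_\nu\big(B(T)/\sigma_\nu\big).
$$
\end{Theo}
Proposition~\ref{poids} below computes $d_\nu$. It yields the two extreme regimes.

\begin{Coro}
\label{seuils}
Suppose \Au~holds, and let $1\leq k_n\leq n$ and $\nu\in\{0,1,3\}$. Then
$$
\delta_n^{(\nu)}\sim\delta_n^*\quad\mbox{if and only if}\quad
k_n(\log n)^\nu B^2(\log n)\to\infty .
$$
If this last quantity tends to $0$, then $\delta_n^{(\nu)}\sim z\sigma_1$ for $\nu=1$
and $\delta_n^{(\nu)}\sim\sqrt{27}\,z\sigma_3$ for $\nu=3$.
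\end{Coro}
For ordinary records, the critical second order parameter is therefore $\rho=-1/2$
without dates and $\rho=-3/2$ with dates. When the bias is negligible, the dated
$k$-records are worth $k(\log n)^3/27$ upper order statistics, although they are only
about $k\log n$ in number. Table~\ref{tab} summarizes these facts. They are first
order statements, in the scale $\log n$, about the worst case over $\cF(B)$. In a
smaller model, for instance a parametric one, the whole sample can be much more
informative than its records.

\subsection{Optimal weights}
\label{optimal}

Let $d>c\geq0$. For $\nu\in\{1,3\}$ we define a number $I_\nu(d,c)$ and functions
$\psi$, $\phi$, $W^*$ on $(0,1]$ with $u\phi'(u)=\psi(u)$. For $\nu=1$,
$$
\psi(u)=W^*(u)=(d-cu^\rho)_+,\qquad\phi(1)=0,\qquad I_1(d,c)=\int_0^1\psi^2(u)du .
$$
For $\nu=3$, take
$$
\phi(u)=\begin{cases}
(d-c)(\log u+1/3)&\mbox{if }c\rho=0,\\[1mm]
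\displaystyle\int_a^{\max(a,u)}(d-cv^\rho)\frac{dv}v&\mbox{if }c\rho<0.
\end{cases}
$$
In the second case $a$ is the unique point of $(0,(c/d)^{1/|\rho|})$ for which
$\int_0^1u^2\phi(u)du=0$. Then put
$$
W^*(u)=\frac1u\int_u^1v^2\phi(v)dv,\qquad I_3(d,c)=\int_0^1u^2\phi^2(u)du .
$$

\begin{Prop}
\label{poids}
Let $\nu\in\{1,3\}$. The numbers $I_\nu(d,c)-z^2$ and $d-d_\nu(c)$ have the same
sign, so that $d_\nu(c)$ is the unique root $d>c$ of $I_\nu(d,c)=z^2$. At this root,
the infimum defining $d_\nu(c)$ is approached by smooth approximations of
$W^*/\int W^*$. The function $d_\nu$ is continuous on $[0,\infty)$ and satisfies
$$
d_\nu(c)\geq c+z,\qquad\lim_{c\to\infty}d_\nu(c)/c=1,\qquad
d_1(0)=z,\qquad d_3(0)=\sqrt{27}\,z .
$$
\end{Prop}
The undated weights have the truncated shape found by Sacks and
Ylvisaker~\cite{SY} in approximately linear models; compare also the kernels
of~\cite{CDM}. When $c\rho=0$, the optimal scores reduce to $W(u)=1$ without dates
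and $W(u)=9u^2\log(1/u)$ with dates.

These weights depend on $B$. For ordinary dated records, this dependence can be
removed except at the critical index.

\begin{Theo}
\label{adapt}
Let $k=1$. There is an estimator based on $\cD_3$, depending neither on $B$ nor on
$\alpha$, whose radius is equivalent to $\delta_n^{(3)}$ for every $B$ satisfying
\Au~with $\rho\neq-3/2$. This radius is equivalent to $B(\log n)$ if $\rho>-3/2$,
and to $\sqrt{27}\,z(\log n)^{-3/2}$ if $\rho<-3/2$.
\end{Theo}

\subsection{Extreme quantiles}

Fix $\tau>1$ and let $q_n=\invH(\tau T)$ be the quantile of order $1-n^{-\tau}$.
Define the minimax radii $r_n^{(\nu)}$ and $r_n^*$ as above, with
$\theta^{-1}\log(\hat q/q_n)$ in place of $\log(\hat\theta/\theta)$ in~(\ref{radius}).

\begin{Theo}
\label{quant}
Suppose \Au~holds and put $C_\tau=\int_1^\tau(1+u^\rho)u^{-1}du$. Then
$r_n^*\sim C_\tau B(T)$. For $1\leq k_n\leq n$ and $\nu\in\{0,1,3\}$, we have
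$r_n^{(\nu)}\sim r_n^*$ if and only if $k_n(\log n)^\nu B^2(\log n)\to\infty$.
\end{Theo}

\subsection{A Zipf estimator for records}

For many usual distributions the shape of the bias is known:
\begin{equation}
\label{ew}
Q(t)=\theta\log t+c_0+\frac{c_1\log t+c_2}{t}+o(t^{-3/2}),
\end{equation}
with unknown constants $c_0,c_1,c_2$. This follows by inversion from
$H(x)=a_0x^{1/\theta}+a_1\log x+a_2+o(x^{-1/(2\theta)})$, and so holds for the six
families listed after \Ad. Take $k=1$. In analogy with the Zipf estimator
of~\cite{GG08}, regress $\log R_j$ by least squares on
$$
\log V_j,\quad 1,\quad 1/V_j,\quad(\log V_j)/V_j,\qquad T/4\leq j\leq3T/4,
$$
and let $\hat\theta_n^Z$ be the coefficient of $\log V_j$. Put
$g(u)=(\log u,1,1/u,(\log u)/u)^\top$ and $A=\int_{1/4}^{3/4}gg^\top$, and let $w$ be
the first coordinate of $A^{-1}g$.

\begin{Theo}
\label{zipf}
If $F$ is continuous and satisfies~(\ref{ew}), then
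$$
(\log n)^{3/2}(\hat\theta_n^Z-\theta)\tod
\cN\Big(0,\ \frac{\pi^2\theta^2}6\int_{1/4}^{3/4}\frac{w^2(u)}{u^2}du\Big).
$$
\end{Theo}
The ordinary dated records thus yield a faster rate than the central limit theorem
of~\cite{GG08}, whose normalization is $o(\log n)$. All members of $\cF(t^{-2})$
satisfy~(\ref{ew}), and by Corollary~\ref{seuils} no estimator based on these
records has a faster rate uniformly on that class.

\section{Proofs}
\label{preuves}

Let $E_i=H(X_i)$. These are independent standard exponential variables, and
$X_i=\invH(E_i)$ almost surely. Put $\Gamma_j=H(R_j)$, $t^*=\log(n/k)$ and
$\kappa(t)=-\log(1-e^{-t})$. Under \Aq, we have $t^*=T+O(\log T)$ and, by R\'enyi's
representation, $E_{n-k+1,n}=t^*+O_P(k^{-1/2})$. The letter $C$ denotes constants
that may change from line to line. Except in the proof of Theorem~\ref{zipf}, all
remainders are bounded by random variables whose law is free of $F$, which gives
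the uniformity in $F$.

We start with the structure of the $k$-records, which is classical,
see~\cite{DK,ABN}. We call {\em list} the $k$ largest observations seen so far.
Let $\pi_j$ be the position of $R_j$ in the list, sorted by arrival, at the
moment when it becomes the smallest element of the list.

\begin{Lem}
\label{repr}
On a possibly enlarged probability space,
$\Delta_j=\lceil\cE_j/\kappa(\Gamma_j)\rceil$, where the sequences $(\Gamma_j)$,
$(\cE_j)$ and $(\pi_j)$ are independent, $(\Gamma_j)$ is a Poisson process of
rate~$k$, the $\cE_j$ are independent standard exponential, and the $\pi_j$ are
independent and uniform on $\{1,\dots,k\}$. The $l$th $k$-record has value
$R_{j(l)}$, where $j(l)$ is a function of $(\pi_j)$.
\end{Lem}
\proof
We argue with the $E_i$. At time $k$, the list consists of $k$ independent standard
exponential variables. Their minimum $\Gamma_1$ is exponential with rate $k$, its
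position $\pi_1$ is uniform, and the $k-1$ excesses over $\Gamma_1$ are standard
exponential, all these variables being independent. The next observation above
$\Gamma_1$ comes after a geometric time $\Delta_1$ with parameter $e^{-\Gamma_1}$ and
has an independent standard exponential excess. It replaces the minimum. The list
then consists of $k$ independent standard exponential excesses over $\Gamma_1$,
independent of $(\Gamma_1,\pi_1,\Delta_1)$, and we iterate. The variable
$\lceil\cE_j/\kappa(t)\rceil$ is geometric with parameter $e^{-t}$. Finally, the
$\pi_j$ tell which element leaves the list at each step, and every element leaves it
eventually.
\CQFD

Assume \Aq, fix $\eta\in(0,1/2)$ and let $\cJ$ be the set of integers in $[\eta m,m]$.
Kolmogorov's inequality and a union bound give
\begin{equation}
\label{lln}
\max_{j\leq2m}|\Gamma_j-j/k|=O_P(Tm^{-1/2}),\qquad
\max_{j\leq2m}|\log\cE_j|=O_P(\log T).
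\end{equation}
In particular, with probability tending to one, the $R_j$ and $\Delta_j$ with
$j\leq(1-\eta)m+k+1$ are observed by time $n$. We may therefore study the estimators
as functions of the infinite sequence of records. Let
$\varepsilon_j=\log\cE_j+\gamma$, which is centred with variance $\pi^2/6$. We have
$\Delta_je^{-\Gamma_j}=\cE_j+O((1+\cE_j)e^{-\Gamma_j})$, and all the $\cE_j$, $j\leq 2m$,
lie in $[m^{-2},m]$ with probability tending to one. Hence, uniformly for
$\eta m/2\leq j\leq2m$,
\begin{equation}
\label{round}
\Delta_je^{-\Gamma_j}=\cE_j+O_P(e^{-\eta T/4}),\qquad
V_j=\Gamma_j+\varepsilon_j+O_P(e^{-\eta T/4}).
\end{equation}
For an array $a=(a_j)_{j\in\cJ}$, write $\|a\|=\max|a_j|+\sum|a_{j+1}-a_j|$. This norm is
submultiplicative. By monotonicity and~(\ref{lln}), $\|\Gamma/T\|$ and
$\|T/\Gamma\|$ are $O_P(1)$. Summation by parts gives, for arbitrary random arrays,
\begin{equation}
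\label{abel}
\Big|\sum_{j\in\cJ}a_jy_j\Big|\leq\|a\|\max_{l\in\cJ}\Big|\sum_{j\in\cJ,\,j\leq l}y_j\Big| .
\end{equation}
The second lemma controls the dated plotting positions.

\begin{Lem}
\label{pilot}
Under \Aq, uniformly over all arrays $a$,
$$
\frac1m\sum_{j\in\cJ}a_j(\tilde x_j-\log\Gamma_j)=\|a\|\,O_P(\sigma_3).
$$
\end{Lem}
\proof
Let $\zeta_j=(2k+1)^{-1}\sum_{|i-j|\leq k}(\Gamma_i-\Gamma_j+\varepsilon_i)$. This
variable is centred and has variance at most $C/k$. By~(\ref{lln}),
$\max_{\cJ}|\zeta_j|=o_P(T)$. Together with~(\ref{round}), this gives
$$
\tilde x_j-\log\Gamma_j=\zeta_j/\Gamma_j+O_P(T^{-2})\,\zeta_j^2+O_P(e^{-\eta T/4})
$$
uniformly on $\cJ$. The last two terms contribute $\|a\|O_P(k^{-1}T^{-2})$, and
$k^{-1}T^{-2}=o(\sigma_3)$. Within a residue class modulo $2k+1$, the $\zeta_j$ are
independent and at most $Cm/k$ in number. By Doob's inequality, their largest partial
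sum has $L^2$ norm at most $Cm^{1/2}/k$. Adding the classes, the largest partial sum
of $(\zeta_j)_{j\in\cJ}$ is $O_P(m^{1/2})$. By~(\ref{abel}), the first term
contributes $\|a\|O_P(m^{-1/2}T^{-1})=\|a\|O_P(\sigma_3)$.
\CQFD

\paragraph{Proof of Theorem~\ref{normal}.}
Choose $\eta$ such that the support of $W$ lies in $(\eta,1-\eta)$. The variables
$\xi_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponential. Hence
$$
S_n:=\sum_jK_j\log\frac{\Gamma_{j+1}}{\Gamma_j}=\frac1m\sum_jW(j/m)\xi_j
\quad\mbox{satisfies}\quad m^{1/2}(S_n-1)\tod\cN(0,s_1^2(W)).
$$
By \Ad, $Y_{j+1}-Y_j=\theta e^{b_j}\log(\Gamma_{j+1}/\Gamma_j)$, where $b_j$ lies
between the infimum and the supremum of $b$ on $[\Gamma_j,\Gamma_{j+1}]$. The
numerator of~(\ref{family}) is thus $\theta e^{\beta_n}S_n$, where $e^{\beta_n}$ is the
average of the $e^{b_j}$ with weights proportional to $W(j/m)\xi_j$. By~(\ref{lln}) and the
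uniform convergence theorem for regularly varying functions,
$$
|b_j|\leq B(\Gamma_j)=B(T)((j/m)^\rho+o_P(1))\quad\mbox{uniformly on }\cJ .
$$
This proves the bound on $\beta_n$. If $b/B\to\lambda$, the same argument gives
$\beta_n=B(T)(\lambda\mu(W)+o_P(1))$. The last assertion of the theorem will
therefore follow from the first.

For $x_j=\log(j/k)$, the denominator of~(\ref{family}) is $1+O(1/m)$. This settles
the case $\nu=1$. For general plotting positions, let $a_j=m(K_j-K_{j-1})$, so that
$\|a\|=O(1)$. Summation by parts gives
\begin{equation}
\label{exact}
\log\frac{\hat\theta_n(W,x)}\theta
=\beta_n-\log\Big(1-\frac1{mS_n}\sum_{j\in\cJ}a_j(x_j-\log\Gamma_j)\Big).
\end{equation}
The assertion on $\tilde\theta_n(W)$ follows from Lemma~\ref{pilot}.

Suppose now that $B(T)=O(\sigma_3)$, and let $v_j=\log(\hat\Gamma_j/\Gamma_j)$. By
Lemma~\ref{pilot}, $\overline v=\overline{\tilde x-\log\Gamma}=O_P(\sigma_3)$. Moreover
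$$
v_{j+1}-v_j=\big(\theta e^{b_j}/\tilde\theta_n(W)-1\big)\log(\Gamma_{j+1}/\Gamma_j),
$$
and the first factor is $O_P(\sigma_3)$ uniformly on $\cJ$. Hence
$\|v\|=O_P(\sigma_3)$. It follows that $D_j=\hat\Gamma_j-\Gamma_j=\Gamma_j(e^{v_j}-1)$
satisfies $\|D\|=O_P(T\sigma_3)=o_P(1)$. By~(\ref{round}),
$$
\hat x_j-\log\Gamma_j=\frac{\cE_j-1}{\Gamma_j}\,e^{-D_j-v_j}
+\Big\{v_j+\frac{e^{-D_j}-1}{\hat\Gamma_j}\Big\}+O_P(e^{-\eta T/4}).
$$
Since $v_j=-\log(1-D_j/\hat\Gamma_j)$, the terms of first order in $D_j$ cancel in
the braces, leaving $O_P(T\sigma_3^2)=o_P(\sigma_3)$. Next,
$\|e^{-D-v}-1\|=o_P(1)$, and the partial sums of $(\cE_j-1)_{j\in\cJ}$ are uniformly
$O_P(m^{1/2})$. So~(\ref{abel}) gives
$$
\frac1m\sum_{j\in\cJ}a_j(\hat x_j-\log\Gamma_j)=\sigma_3Z_n+o_P(\sigma_3),
\qquad Z_n=\frac1{m\sigma_3}\sum_{j\in\cJ}\frac{a_j}{\Gamma_j}(\cE_j-1).
$$
Given $(\Gamma_j)$, the variable $Z_n$ is a weighted sum of independent and identically
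distributed centred variables of variance one. The weights are uniformly
$O_P(m^{-1/2})$, and the sum of their squares tends to $s_3^2(W)$ in probability.
Lyapunov's theorem and~(\ref{exact}) complete the proof.
\CQFD

\paragraph{Proof of Proposition~\ref{poids}.}
We first check the construction when $\nu=3$ and $c\rho<0$. Let
$u_0=(c/d)^{1/|\rho|}<1$ and $M(a)=\int_0^1u^2\phi(u)du$. Then $M(u_0)>0$, and
$$
M'(a)=\frac{ca^\rho-d}a\,\frac{1-a^3}3>0\quad\mbox{on }(0,u_0).
$$
This derivative is not integrable at $0$, so $M$ has exactly one zero in $(0,u_0)$.
For that value of $a$, the function $\phi$ vanishes on $(0,a]$, decreases on $[a,u_0]$
and increases on $[u_0,1]$. When $c\rho=0$, $\phi$ is increasing and
$\int_0^1u^2\phi=0$ too. In both cases $\phi$ changes sign once, from negative to
positive, so that $W^*\geq0$. In the first case $W^*=0$ on $(0,a]$.

For both values of $\nu$, we thus have the following properties: $\psi$ is bounded,
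\begin{equation}
\label{feas}
|\psi(u)-d|\leq cu^\rho\quad\mbox{on }(0,1],
\end{equation}
and $\psi(u)=d-cu^\rho$ wherever $W^*(u)>0$. Write $I=I_\nu(d,c)>0$. For $W$
satisfying \At, the Cauchy--Schwarz inequality gives $\int W\psi\leq I^{1/2}s_\nu(W)$.
When $\nu=3$, one first writes $\int W\psi=-\int(uW)'\phi$. With~(\ref{feas}), we get
\begin{equation}
\label{weak}
d\leq c\,\mu(W)+I^{1/2}s_\nu(W).
\end{equation}
The same computation shows that $\int W^*\psi=s_\nu^2(W^*)=I$, whence
$c\int W^*u^\rho=d\int W^*-I$.

By truncation and smoothing, $W^*/\int W^*$ is approximated by functions
satisfying \At, with convergence of $c\mu$ and $s_\nu$. Indeed $W^*$ is bounded, and it
vanishes near $0$ when $c\rho<0$. When $\nu=3$, the function $uW^*(u)$ is continuously
differentiable, vanishes at $1$, and near $0$ is a multiple of $u^3\log u$. Therefore
\begin{equation}
\label{strong}
d_\nu(c)\leq d+I^{1/2}(z-I^{1/2})\Big/\int W^* .
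\end{equation}
We have $I_1(d,0)=d^2$ and $I_3(d,0)=d^2/27$. Applied with $c=0$, (\ref{weak}) shows
that $s_\nu(W)\geq1$. As $\mu(W)\geq1$, we obtain $d_\nu(c)\geq c+z$. If $I\leq z^2$,
(\ref{weak}) gives $d+(z-I^{1/2})\leq d_\nu(c)$. Combined with~(\ref{strong}), this
proves the statement on signs, the optimality of $W^*$ and the values at $c=0$.

As an infimum of nondecreasing affine functions, $d_\nu$ is concave, nondecreasing
and upper semicontinuous, hence continuous on $[0,\infty)$. Finally,
$d_\nu(c)/c\to\inf_W\mu(W)=1$, as is seen by concentrating $W$ near $1$.
\CQFD

For $\cD_0$ we use the Hill type estimator
$$
\hat\theta_n^H=\sum_{i<k}\log\frac{X_{n-i+1,n}}{X_{n-k+1,n}}\Big/
\sum_{i<k}\log\frac{\log(n/i)}{\log(n/k)} .
$$
Its asymptotic normality is studied in~\cite{Girard,GG06}. We need a version which is
uniform in $F$.

\begin{Lem}
\label{hill}
Suppose \Au~and \Aq~hold and $k\to\infty$. Then
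$\log(\hat\theta_n^H/\theta)=\beta_n+\sigma_0Z_n$, where
$|\beta_n|\leq B(T)(1+o_P(1))$ uniformly on $\cF(B)$, the law of $Z_n$ is free of $F$,
and $Z_n\tod\cN(0,1)$.
\end{Lem}
\proof
Write $E=E_{n-k+1,n}$. When $E\geq t_0$, the numerator equals
$\theta e^{\beta_n}\sum_{i<k}\log(1+E_i'/E)$, where $|\beta_n|\leq B(E)$ and the
$E'_i$ are independent standard exponential variables. By concavity, replacing $E$ by
$t^*$ changes the sum by a factor $1+O_P(k^{-1/2}/T)$. Let $h(s)=t^*\log(1+s/t^*)\leq s$.
The mean and the variance of $h(E'_1)$ tend to $1$. By monotonicity,
$(k-1)^{-1}\sum_{i<k}h(\log(k/i))$ differs from this mean by $O(\log(k)/k)$.
Lyapunov's theorem gives the result.
\CQFD

We turn to the lower bounds. They rest on the following fact about Poisson processes.

\begin{Lem}
\label{poisson}
Let $\mu_n$ be finite measures and $L_n$ be functions such that
$\int L_n^2d\mu_n\to4I>0$ and $\int|L_n|^3e^{|L_n|}d\mu_n\to0$. When testing between
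the Poisson processes with intensities $\mu_n$ and $e^{L_n}\mu_n$, the smallest sum
of the two error probabilities tends to $2\Phi(-I^{1/2})$.
\end{Lem}
\proof
Under the first hypothesis, the log-likelihood ratio has characteristic function
$$
s\mapsto\exp\int\{e^{isL_n}-1-is(e^{L_n}-1)\}d\mu_n,
$$
which tends to $\exp(-2Is^2-2Iis)$. So it converges in law to a variable $G$ with
distribution $\cN(-2I,4I)$. By the Neyman--Pearson lemma, the smallest sum of errors
tends to the expectation of $\min(1,e^G)$, which is $2\Phi(-I^{1/2})$.
\CQFD

We now build the two hypotheses. Fix $\nu$ and write $\sigma=\sigma_\nu$. Assume that
$B(T)/\sigma\to c<\infty$, possibly along a subsequence, and that $k\to\infty$ if
$\nu=0$. Then $\sigma\to0$, and \Aq~holds by regular variation of $B$. Let $d>c$. Let
$\psi$ be a bounded function on $(0,1]$ with at most one discontinuity,
satisfying~(\ref{feas}), and let $\phi$ be a primitive of $\psi(u)/u$. We require
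that $\phi(1)=0$ if $\nu\leq1$, and that $\psi$ be a positive constant if $\nu=0$. Set
$$
I=\int_0^1\psi^2(u)du\quad\mbox{if }\nu\leq1,\qquad
I=\int_0^1u^2\phi^2(u)du\quad\mbox{if }\nu=3 .
$$
Extend $\psi$ by $\psi(u)=\psi(1)$ for $u>1$, and put $T'=T+2T^{1/4}$. Define $f(t)=0$
for $t<t_0$ and $f(t)=\sigma d+B(t)$ for $t>T'$. For $t_0\leq t\leq T'$, let $f(t)$ be
the point of $[\sigma d-B(t),\sigma d+B(t)]$ nearest to $\sigma\psi(t/T)$. Let $F_+$
and $F_-$ be the distributions on $(0,\infty)$ given by
\begin{equation}
\label{hyp}
Q_\pm(t)=\pm\sigma\phi(1)+\int_{t^*}^te^{\pm f(s)}\frac{ds}s,\qquad t>0 .
\end{equation}
They belong to $\cF(B)$, with coefficients $\theta_\pm=e^{\pm\sigma d}$.

\begin{Lem}
\label{twopoint}
For every test between $F_-$ and $F_+$ based on $\cD_\nu$, the sum of the two error
probabilities is at least $2\Phi(-I^{1/2})+o(1)$.
\end{Lem}
\proof
We have $\sup|f|=O(\sigma)$. By~(\ref{feas}) and regular variation,
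$f(Tu_n)/\sigma\to\psi(u)$ whenever $u_n\to u\in(0,1)$ and $\psi$ is continuous at $u$.
Thus
$$
\phi_n(t):=\frac{Q_+(t)-Q_-(t)}{2\sigma}
=\phi(1)+\int_{t^*}^t\frac{\sinh f(s)}{\sigma}\frac{ds}s
$$
satisfies $\phi_n(Tu)\to\phi(u)$ on $(0,1)$, and
$|\phi_n(t)-\phi(1)|\leq C|\log(\max(t,t_0)/t^*)|$.

We locate an observation $x$ by its {\em level} $t=H_-(x)$. Then $H_+(x)=\Lambda(t)$,
where $Q_+(\Lambda(t))=Q_-(t)$. From~(\ref{hyp}),
\begin{equation}
\label{Lambda}
\log\frac{\Lambda(t)}t=-2\sigma\phi_n(t)(1+O(\sigma)),\qquad
\log\Lambda'(t)=\log\frac{\Lambda(t)}t-f(t)-f(\Lambda(t)).
\end{equation}
In each of the three cases, we exhibit a Poisson process from which $\cD_\nu$ can be
recovered with probability tending to one under both hypotheses. The recovery may use
independent variables whose law is free of $F$. It then suffices to apply
Lemma~\ref{poisson} to this process. Put $t^\pm=T\pm T^{1/4}$.

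\medskip\noindent{\em Dated records.}
Observe all the $R_j$ of level at most $t^+$, each with its mark
$\cE_j/\kappa(\Gamma_j)$. Here $\Lambda(t^+)=t^++o(1)$, so under both hypotheses
$X_{n,n}$ has level at most $t^+$ with probability tending to one. On this event,
Lemma~\ref{repr} shows that these data and $(\pi_j)$ determine $\cD_3$.

The marked levels form a Poisson process. Under $F_-$, the levels have intensity
$k\,dt$ and the marks are exponential with rate $\kappa(t)$. Under $F_+$, these become
$k\Lambda'(t)dt$ and $\kappa(\Lambda(t))$. Let $r(t)=\log\{\kappa(\Lambda(t))/\kappa(t)\}$.
The logarithm of the ratio of the intensities is
$$
L_n=\log\Lambda'(t)+r(t)-(e^{r(t)}-1)\,y,
$$
where $y$ is the mark multiplied by $\kappa(t)$, a standard exponential variable under
$F_-$. We have $|(\log\kappa)'(t)|\leq1+1/t$, and $(\log\kappa)'(t)\to-1$ as
$t\to\infty$. Hence~(\ref{Lambda}) gives, on $(0,t^+]$,
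$$
|\log\Lambda'(t)|\leq C\sigma\big(1+|\log(\max(t,t_0)/t^*)|\big),\qquad
|r(t)|\leq C\sigma T,
$$
and $r(Tu)/(\sigma T)\to2u\phi(u)$ on $(0,1)$. Both bounds tend to $0$ uniformly.
Integrating over $y$, we find
\begin{equation}
\label{info}
\int L_n^2d\mu_n=(1+o(1))\,k\int_0^{t^+}\{(\log\Lambda'(t))^2+r^2(t)\}dt,
\end{equation}
and $\int|L_n|^3e^{|L_n|}d\mu_n$ is negligible with respect to this quantity. In~(\ref{info}),
the first term is $O(kT\sigma^2)=O(T^{-2})$. Since $kT^3\sigma^2=1$, the second tends to
$4I$ by dominated convergence.

\medskip\noindent{\em Undated records.}
The knowledge of $n$ carries some information on the lifetimes, which has to be
accounted for. Observe all the $R_j$ of level at most $t^+$, but only the marks of
those whose level lies in $(t^-,t^+]$. As $\phi(1)=0$, (\ref{Lambda}) gives
$|\Lambda(t)-t|\leq C\sigma T^{1/4}\to0$ on $[t^-,t^+]$.

Let $N$ be the first time at which $k$ observations have level above $t^-$. The marks
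determine which $R_j$ is the smallest element of the list at time $N+n$. Together with
the values and $(\pi_j)$, they therefore determine the $k$-record values up to time $N+n$,
provided no observation up to that time has level above $t^+$. Under both hypotheses,
$N$ has mean at most $Cke^{t^-}$, so $N\leq n\exp(-T^{1/4}/2)$ with probability
tending to one. The observation $X_i$, $i>n$, is a $k$-record with probability $k/i$.
The probability of a $k$-record among the $n\exp(-T^{1/4}/2)$ observations following
time $n$ is thus at most $k\exp(-T^{1/4}/2)\to0$. Also, $X_{2n,2n}$ has level at most
$t^+$ with probability tending to one. So $\cD_1$ is recovered with probability tending
to one.

Formula~(\ref{info}) and the bound on the third moment remain valid, with $r$ set to $0$
outside $(t^-,t^+]$. The marks contribute at most $Ck\sigma^2T^{3/4}=CT^{-1/4}$.
By~(\ref{Lambda}), $\sigma^{-1}\log\Lambda'(Tu)$ tends to $-2(\phi(u)+\psi(u))$ almost
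everywhere on $(0,1)$ and is dominated by $C(1+|\log u|)$. Since $kT\sigma^2=1$, the
limit of~(\ref{info}) is
$$
4\int_0^1(\phi+\psi)^2=4\int_0^1\psi^2+4\big[u\phi^2(u)\big]_0^1=4I .
$$

\medskip\noindent{\em Upper order statistics.}
Observe the sample points of level $t^*+s$ with $-k^{-1/4}\leq s\leq2\log k$.
The ratio $f/\sigma$ tends to the constant $\psi$ uniformly on $[t^-,t^+]$. So,
uniformly in the window, (\ref{Lambda}) gives
$$
\Lambda(t^*+s)=t^*+s-2\sigma\psi s(1+o(1)),\qquad
\log\Lambda'(t^*+s)=-2\sigma\psi(1+o(1)).
$$
Under both hypotheses, the window contains the $k$ upper order statistics with
probability tending to one. The total variation distance between a binomial law and the
Poisson law of the same mean is at most the success probability~\cite{BH}, which is
$O(k/n)$ here. We may thus replace the observed points by Poisson processes, with
$\mu_n(ds)=ke^{-s}ds$ and
$$
L_n=t-\Lambda(t)+\log\Lambda'(t)=2\sigma\psi(s-1)+o(\sigma(1+|s|)),\qquad t=t^*+s .
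$$
Then $\sup|L_n|\to0$ and $\int L_n^2d\mu_n\to4\psi^2=4I$.
\CQFD

\paragraph{Proof of Theorem~\ref{minimax}.}
Suppose that two members $F_\pm$ of $\cF(B)$ have coefficients $e^{\pm\delta}$. If an
estimator has radius less than $\delta$, then comparing it with $1$ gives a test
between them whose sum of errors is at most $2\alpha<1$.

We first treat the whole sample. Let $\delta=B(T')\sim B(T)$, and use~(\ref{hyp})
without its first term and with
\begin{equation}
\label{whole}
f(t)=0\quad\mbox{for }t\leq T',\qquad f(t)=\delta+B(t)\quad\mbox{for }t>T'.
\end{equation}
Since $B$ is nonincreasing, $F_\pm\in\cF(B)$, with coefficients $e^{\pm\delta}$. The total
variation distance between the laws of the two samples is at most $ne^{-T'}\to0$. Hence
$\delta_n^*\geq B(T')$ for large $n$. Conversely, let $k'=\lceil T^{2|\rho|+1}\rceil$, so
that $k'B^2(T)\to\infty$. By Lemma~\ref{hill}, the Hill type estimator built on $k'$
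order statistics has radius at most $B(T)(1+o(1))$. Thus $\delta_n^*\sim B(T)$.

For $\delta_n^{(\nu)}$, we may pass to a subsequence along which
$B(T)/\sigma_\nu\to c\in[0,\infty]$.

Let $c=\infty$. By Proposition~\ref{poids}, the claim is that $\delta_n^{(\nu)}\sim B(T)$.
The lower bound follows from $\delta_n^{(\nu)}\geq\delta_n^*$. When $k\geq k'$, the above
Hill type estimator is a function of $\cD_\nu$ and gives the upper bound. When $k<k'$,
\Aq~holds. We then use Lemma~\ref{hill} if $\nu=0$, the estimator $\hat\theta_n^{(1)}(W)$ if
$\nu=1$, and $\tilde\theta_n(W)$ if $\nu=3$. By Theorem~\ref{normal}, the last two have radius
at most $B(T)(\mu(W)+o(1))$, and $\mu(W)$ can be taken arbitrarily close to~$1$.

Let $c<\infty$. By continuity of $d_\nu$, the claim is that
$\delta_n^{(\nu)}/\sigma_\nu\to d_\nu(c)$. By Theorem~\ref{normal}, the radius of
$\hat\theta_n^{(\nu)}(W)$ is at most $\sigma_\nu(c\mu(W)+zs_\nu(W)+o(1))$. By
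Lemma~\ref{hill}, that of $\hat\theta_n^H$ is at most $\sigma_0(c+z+o(1))$. This gives the
upper bound. Now take $c<d<d_\nu(c)$. Choose $\psi=d-c$ if $\nu=0$, and the functions of
Paragraph~\ref{optimal} otherwise. Then $I<z^2$, by Proposition~\ref{poids} when $\nu\neq0$.
Hence $2\Phi(-I^{1/2})>2\alpha$, and Lemma~\ref{twopoint} gives
$\delta_n^{(\nu)}\geq\sigma_\nu d$ for large~$n$.
\CQFD

\paragraph{Proof of Corollary~\ref{seuils}.}
Let $c_n=B(T)/\sigma_\nu$. By Theorem~\ref{minimax},
$\delta_n^{(\nu)}/\delta_n^*\sim d_\nu(c_n)/c_n$. This quantity is at least $1+z/c_n$, and it
tends to $1$ if $c_n\to\infty$. If $\nu=0$ and $k$ is bounded along a subsequence, replace
$k$ there by $\lceil1/B(T)\rceil$. This can only decrease $\delta_n^{(0)}$, and the ratio
still tends to infinity. The last assertion follows from the values of $d_\nu(0)$.
\CQFD

\paragraph{Proof of Theorem~\ref{adapt}.}
We combine two estimators, in the manner of Lepski~\cite{Lepski}. Here
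$\sigma_3=T^{-3/2}$.

Fix $W$ satisfying \At. Let $h=1/\log T$ and $W_n(u)=h^{-1}W((u-1+2h)/h)$, which is
supported in $(1-2h,1-h)$. Since $hT/T^{1/2}\to\infty$, (\ref{lln}) shows that the data
needed for $\tilde\theta_n(W_n)$ are observed with probability tending to one.
In~(\ref{exact}) we now have $S_n\to1$ in probability, $\|a\|=O(h^{-2})$ and
$|\beta_n|\leq B(\Gamma_{\lfloor(1-2h)m\rfloor})$. By Lemma~\ref{pilot}, for every $B$
satisfying \Au~and uniformly on $\cF(B)$,
\begin{equation}
\label{local}
|\log(\tilde\theta_n(W_n)/\theta)|\leq B(T)(1+o_P(1))+O_P(\sigma_3\log^2T).
\end{equation}

Next, choose scores $W^{(l)}$ satisfying \At~with $s_3^2(W^{(l)})\to27$ as $l\to\infty$.
Let $\cF_n$ be the class defined by \Ad~with $t_0=T^{1/2}$ and the envelope
$t^{-3/2}/\log t$. For a fixed score, the proof of Theorem~\ref{normal} uses \Ad~only on
$[\eta T/2,\infty)$. So for each $l$, the law of
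$\sigma_3^{-1}\log(\hat\theta_n^{(3)}(W^{(l)})/\theta)$ tends to $\cN(0,s_3^2(W^{(l)}))$,
uniformly on $\cF_n$. A diagonal argument gives a sequence $l_n\to\infty$ for which
$\theta_n'=\hat\theta_n^{(3)}(W^{(l_n)})$ satisfies
$$
\sigma_3^{-1}\log(\theta_n'/\theta)\tod\cN(0,27)\quad\mbox{uniformly on }\cF_n .
$$
This sequence depends neither on $B$ nor on $\alpha$.

Define the logarithm of the final estimator as the point nearest to $\log\theta_n'$ in the
interval with centre $\log\tilde\theta_n(W_n)$ and half-length $\sigma_3\log^3T$.
If $\rho>-3/2$, then $\sigma_3\log^3T=o(B(T))$, and~(\ref{local}) bounds its radius by
$B(T)(1+o(1))$. If $\rho<-3/2$, then $\cF(B)\subset\cF_n$ for large $n$.
By~(\ref{local}), the final estimator then equals $\theta_n'$ with probability tending to one,
uniformly on $\cF(B)$, and its radius is equivalent to $\sqrt{27}z\sigma_3$.
Corollary~\ref{seuils} gives the matching lower bounds.
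\CQFD

\paragraph{Proof of Theorem~\ref{quant}.}
Suppose first that $\sigma_\nu=o(B(T))$ and that \Aq~holds. For $\nu\in\{1,3\}$, take $W$
supported in $(1-\epsilon,1)$. Let $x_j=\log(j/k)$ if $\nu=1$ and $x_j=\tilde x_j$ if
$\nu=3$, and put
$$
\check\theta=\hat\theta_n(W,x),\qquad
\log\hat q=\overline Y+\check\theta\,(\log(\tau T)-\overline x).
$$
By \Ad,
$$
\frac1\theta\log\frac{\hat q}{q_n}
=\Big(\frac{\check\theta}\theta-1\Big)\overline{\log(\tau T/\Gamma)}
-\overline{\int_{\Gamma}^{\tau T}(e^{b(t)}-1)\frac{dt}t}
-\frac{\check\theta}\theta\,\overline{x-\log\Gamma}.
$$
The last average is $O_P(\sigma_\nu)$, by~(\ref{lln}) or Lemma~\ref{pilot}. By
Theorem~\ref{normal}, the whole expression is at most $B(T)(C_\tau+O(\epsilon)+o_P(1))$ in
absolute value. For $\nu=0$, the same computation applies with $\hat\theta_n^H$,
$\log X_{n-k+1,n}$, $\log t^*$ and $E_{n-k+1,n}$ in place of $\check\theta$, $Y_j$, $x_j$ and
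$\Gamma_j$. For the whole sample, and whenever $k\geq k'$, we use the latter estimator with
$k'$ order statistics, as in the proof of Theorem~\ref{minimax}. This gives the upper bound
$C_\tau B(T)(1+o(1))$ for $r_n^*$, and for $r_n^{(\nu)}$ when $\sigma_\nu=o(B(T))$.

For the lower bounds, consider an estimator of $q_n$ whose radius is less than
$$
(Q_+(\tau T)-Q_-(\tau T))/(\theta_++\theta_-).
$$
It yields a test between $F_\pm$ with sum of errors at most $2\alpha$. For the
pair~(\ref{whole}), this ratio is equivalent to $C_\tau B(T)$. Hence $r_n^*\sim C_\tau B(T)$,
and the condition is sufficient.

Suppose finally that $B(T)/\sigma_\nu\to c<\infty$ along a subsequence. If $\nu=0$, we may
assume that $k\to\infty$, as in the proof of Corollary~\ref{seuils}. Apply
Lemma~\ref{twopoint} with $d=c+z/2$, $\psi=z/2$ and $\phi(u)=(z/2)\log u$. Then
$I\leq z^2/4$, so that
$$
\liminf r_n^{(\nu)}/\sigma_\nu\geq\lim\phi_n(\tau T)=\int_1^\tau(d+cu^\rho)\frac{du}u
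=cC_\tau+\frac z2\log\tau .
$$
Since $r_n^*/\sigma_\nu\to cC_\tau$, the condition is necessary.
\CQFD

\paragraph{Proof of Theorem~\ref{zipf}.}
By~(\ref{lln}), (\ref{round}) and~(\ref{ew}), uniformly for $T/4\leq j\leq3T/4$,
$$
Y_j=\theta\log V_j+c_0+\frac{c_1\log V_j+c_2}{V_j}
-\theta\frac{\varepsilon_j}{\Gamma_j}+o_P(T^{-3/2}).
$$
The four regressors span the same space as the coordinates of $g(V_j/T)$, and this change of
basis preserves the first coefficient. Moreover $g(V_j/T)=g(\Gamma_j/T)+O_P(\log(T)/T)$
uniformly in $j$. The matrix $A_n=T^{-1}\sum_jg(V_j/T)g(V_j/T)^\top$ therefore tends in
probability to $A$, which is invertible. So $\hat\theta_n^Z-\theta$ is the first coordinate of
$$
-\theta A_n^{-1}\frac1T\sum_jg(\Gamma_j/T)\frac{\varepsilon_j}{\Gamma_j}+o_P(T^{-3/2}).
$$
Given $(\Gamma_j)$, the $\varepsilon_j$ are independent and centred with variance $\pi^2/6$.
Lyapunov's theorem and~(\ref{lln}) give the stated limit.
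\CQFD

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Data & Radius when & No loss & No loss for\\
 & $B(T)=o(\sigma_\nu)$ & if and only if & $B(t)=C\log(t)/t$\\
\hline\hline
$k$ upper order statistics & $z/\sqrt k$ & $kB^2(T)\to\infty$ & $k\gg T^2/\log^2T$\\
\hline
Undated $k$-records & $z/\sqrt{kT}$ & $kTB^2(T)\to\infty$ & $k\gg T/\log^2T$\\
\hline
Dated $k$-records & $z\sqrt{27/(kT^3)}$ & $kT^3B^2(T)\to\infty$ & every $k\geq1$\\
\hline
\end{tabular}
\end{center}
\caption{First order minimax accuracy on $\cF(B)$, with $T=\log n$. The radius in the first
row assumes $k\to\infty$. ``No loss'' means $\delta_n^{(\nu)}\sim\delta_n^*$.}
\label{tab}
\end{table}

\end{document}
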